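\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[top=20mm,bottom=27mm,left=30mm,right=30mm]{geometry}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the robustness of default priors\\ based on the $\gamma$-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Nakagawa and Hashimoto: when outliers lie in the tail of the model, the reference and moment matching priors for the $\gamma$-posterior are almost unaffected by them, even if the contamination ratio is not small. The original proof computes the first three derivatives of the loss function and estimates them term by term. We compute none of them, and use only the product rule, one H\"older inequality and homogeneity. The argument gives an explicit constant and covers a wider range of the tuning parameter. We also derive the moment matching equation without a higher-order expansion of the quasi-posterior density, and show that for exponential families the error bound is uniform over all contamination distributions.
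\end{abstract}

\section{Introduction}
\label{intro}

A standard way to protect a parametric estimator from outliers is to minimize a divergence that gives little weight to observations of low model density. Two well-known choices are the density power divergence of \citet{basu} and the $\gamma$-divergence, which goes back to \citet{jones}. \citet{fe} showed that the latter keeps the bias small under heavy contamination, provided that the contamination lies in the tail of the underlying density.

These divergences enter Bayesian inference through quasi-posterior distributions, in which a loss function takes the place of the negative log-likelihood (see \citealp{bissiri}). For example, \citet{gb} used the density power divergence, and \citet{nh20} introduced the $\gamma$-posterior. Natural default priors in this setting are the reference prior \citep{bernardo,giummole} and the moment matching prior \citep{gl}. Both involve expectations under the unknown data generating distribution. \citet{nh21}, hereafter NH, derived the moment matching equation for quasi-posteriors (their Theorem 3). Their main result (their Theorem 4) is that, for the $\gamma$-posterior, both priors are approximately free of the contamination.

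The proof in NH is the only one we know. It differentiates the loss function three times, including the normalizing integral, and the resulting third derivative fills fourteen lines of an appendix. Six integral inequalities are then used to estimate the terms separately. We observe that these formulae are unnecessary. The loss is a function of the parameter times a power of the model density, and differentiation never removes that power. Since the power alone makes the contribution of outliers small, the normalizing integral need not be examined. The use of H\"older's inequality at this point is taken from NH, who compare their result with Theorem 5.1 of \citet{fe}. Our contribution is to remove the computation around it.

Section \ref{sec:setting} fixes the setting and recalls the results of NH. Section \ref{sec:main} proves both of their theorems. Section \ref{sec:const} examines how the constant in the error term depends on the contamination distribution.

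\section{Bayesian estimation using the $\gamma$-divergence}
\label{sec:setting}

Consider an iid sample $X_1,X_2,\dots$ from a density $g$ on $\Omega$, and a model $\{f_\theta:\theta\in\Theta\subset\mathbb{R}^p\}$ whose support does not depend on $\theta$. Given a loss function $-q(x;\theta)$ and a prior density $\pi$, the quasi-posterior density is proportional to
\[
e^{nL_n(\theta)}\pi(\theta),\qquad L_n(\theta)=\frac1n\sum_{i=1}^n q(X_i;\theta).
\]
The $\gamma$-posterior, for $\gamma>0$, corresponds to
\begin{equation}\label{q}
q(x;\theta)=c(\theta)f_\theta(x)^\gamma,\qquad
c(\theta)=\frac1\gamma\left\{\int_\Omega f_\theta(y)^{1+\gamma}\dd y\right\}^{-\gamma/(1+\gamma)}.
\end{equation}
We write $\partial_i=\partial/\partial\theta_i$. For a list of indices $I=(i_1,\dots,i_m)$, we write $|I|=m$ and $\partial_I=\partial_{i_1}\cdots\partial_{i_m}$. For nonempty $I$, let $\ell_I=\partial_I\log f_\theta$ on the support of the model and $\ell_I=0$ elsewhere. Upper indices denote the entries of an inverse matrix.

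\subsection{Framework of heavy contamination}

Following \citet{fe}, suppose that $g=(1-\ep)f+\ep\delta$, where $f$ is the underlying density, $\delta$ is the contamination density and $0\le\ep<1$. As in NH, the underlying density is taken to be $f=f_\theta$ when a prior is evaluated at $\theta$. For a constant $\gamma_0>0$, put
\[
\nu_\theta=\left\{\int_\Omega\delta(x)f_\theta(x)^{\gamma_0}\dd x\right\}^{1/\gamma_0},\qquad
\nu=\sup_{\theta\in\Theta}\nu_\theta .
\]
The tail condition of NH is that $\nu$ is small. The ratio $\ep$ need not be small.

\subsection{Assumptions and previous works}

Define
\[
J_{ij}(\theta)=-\E_g[\partial_i\partial_jq(X_1;\theta)],\qquad
g_{ijk}(\theta)=\E_g[\partial_i\partial_j\partial_kq(X_1;\theta)].
\]
Building on \citet{giummole} and \citet{gl}, NH consider the reference prior $\pi_R(\theta)\propto\det(J(\theta))^{1/2}$ and the moment matching priors, which are the solutions of
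\begin{equation}\label{match}
\partial_k\log\pi(\theta)+\frac12\sum_{i,j}g_{ijk}(\theta)J^{ij}(\theta)=0\qquad(k=1,\dots,p).
\end{equation}
Let $H=(h_{ij})$ and $\tilde g_{ijk}$ be defined like $J$ and $g_{ijk}$, with $\E_{f_\theta}$ in place of $\E_g$. For the loss \eqref{q} and $\gamma+1\le\gamma_0$, Theorem 4 of NH states that
\begin{equation}\label{NH}
J_{ij}=(1-\ep)h_{ij}+O(\ep\nu^\gamma),\qquad
g_{ijk}=(1-\ep)\tilde g_{ijk}+O(\ep\nu^\gamma),
\end{equation}
and that the two priors are approximately determined by
\begin{equation}\label{clean}
\pi_R\propto\det(H)^{1/2},\qquad
\partial_k\log\pi+\frac12\sum_{i,j}\tilde g_{ijk}h^{ij}=0 .
\end{equation}
The statement presupposes that $f_\theta(x)$ and $q(x;\theta)$, and hence $c(\theta)$, are three times differentiable in $\theta$, that $h_{ij}$ and $\tilde g_{ijk}$ are finite, and, for \eqref{clean}, that $\det(H)>0$. We assume the same whenever \eqref{q} is used.

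The constant implied in \eqref{NH} involves moments under $\delta$. For $r\ge1$, put
\[
K_r=\max_P\left\{\int_\Omega|P(x)|^r\delta(x)\dd x\right\}^{1/r},
\]
where $P$ runs over the products $\ell_{I_1}\cdots\ell_{I_s}$ with $|I_1|+\dots+|I_s|\le3$, that is, over
\[
1,\quad \ell_i,\quad \ell_i\ell_j,\quad \ell_{ij},\quad \ell_i\ell_j\ell_k,\quad \ell_{ij}\ell_k,\quad \ell_{ijk}.
\]
The moments that the proof of NH absorbs into the $O$ symbol are exactly those in $K_{1+\gamma}$. Example \ref{counter} below shows that, for a general model, the constant cannot be independent of $\delta$.

The following conditions are used only in Section \ref{sec:mm}. There $q$ is arbitrary, $g$ is fixed, and $\theta_g$ denotes the maximizer of $\E_g[q(X_1;\theta)]$.
\begin{enumerate}[label=(B\arabic*)]
\item\label{b1} The function $q(x;\cdot)$ is $C^4$ on an open ball $U\subset\Theta$ centred at $\theta_g$. Its second and third derivatives at $\theta_g$ are $g$-integrable, and its fourth derivatives are bounded on $U$ by a $g$-integrable function of $x$. The matrix $J(\theta_g)$ is positive definite.
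\item\label{b2} For each $\rho>0$, there is almost surely a $\kappa>0$ such that, for all large $n$,
\[
\sup_{\|\theta-\theta_g\|>\rho}\{L_n(\theta)-L_n(\theta_g)\}\le-\kappa .
\]
\item\label{b3} Almost surely, $\int_\Theta(1+\|\theta\|)e^{mL_m(\theta)}\pi(\theta)\dd\theta<\infty$ for some $m$.
\end{enumerate}
NH assume integrable fourth derivatives at $\theta_g$ and dominated fifth derivatives, so their conditions imply \ref{b1} by the mean value theorem. Condition \ref{b2} is their (A3). Condition \ref{b3} says that the quasi-posterior mean exists for some sample size, which is implicit in their statement.

\section{Main results}
\label{sec:main}

We first justify equation \eqref{match} (Theorem \ref{moment}) and then prove the robustness of the two priors (Theorem \ref{robust}). The two proofs are independent, so a reader interested only in the main theorem may go directly to Section \ref{sec:rob}.

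\subsection{Moment matching priors}
\label{sec:mm}

NH obtain the next result by integrating an expansion of the quasi-posterior density with remainder $O_p(n^{-3/2})$, due to \citet{giummole}. Dominated convergence is enough once the symmetric part of the density has been subtracted. This use of symmetry is a classical feature of Laplace's method (see \citealp{tk}, and \citealp{pozza} for a recent development).

\begin{thm}[NH, Theorem 3]\label{moment}
Assume {\rm\ref{b1}--\ref{b3}}, and let $\pi$ be positive and $C^1$ near $\theta_g$. Let $\hat\theta_n\xrightarrow{p}\theta_g$ be a stationary point of $L_n$, and let $\tilde\theta_n$ be the quasi-posterior mean. Then, for $l=1,\dots,p$,
\begin{equation}\label{limit}
n(\tilde\theta_n-\hat\theta_n)_l\xrightarrow{p}
\sum_i\frac{\partial_i\pi}{\pi}J^{il}
+\frac16\sum_{i,j,k}g_{ijk}\left(J^{ij}J^{kl}+J^{ik}J^{jl}+J^{il}J^{jk}\right),
\end{equation}
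where the right-hand side is evaluated at $\theta_g$. The limit is zero if $\pi$ satisfies \eqref{match}.
\end{thm}

\begin{proof}
By passing to subsequences, we may assume that $\hat\theta_n\to\theta_g$ almost surely, and we argue on a fixed sample path. By \ref{b1} and the strong law of large numbers, the fourth derivatives of $L_n$, and hence the third, are bounded on $U$ uniformly in $n$. Therefore the second and third derivatives of $L_n$ tend to $-J_{ij}(\theta_g)$ and $g_{ijk}(\theta_g)$ along any sequence of points converging to $\theta_g$. We can also choose $\rho,\lambda>0$ such that, for large $n$, on the ball $B_n=\{\|\theta-\hat\theta_n\|\le2\rho\}$ the Hessian of $L_n$ has eigenvalues at most $-2\lambda$ and the gradient of $\log\pi$ is uniformly bounded.

For large $n$, the ball $B_n$ contains $\{\|\theta-\theta_g\|\le\rho\}$, and $L_n(\hat\theta_n)\ge L_n(\theta_g)$ by concavity. Condition \ref{b2} holds almost surely for all the shifted samples $X_{m+1},X_{m+2},\dots$ at once. Taking $m$ from \ref{b3}, we get
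\[
n\{L_n(\theta)-L_n(\hat\theta_n)\}\le m\{L_m(\theta)-L_m(\theta_g)\}-(n-m)\kappa\qquad(\theta\notin B_n).
\]
Hence the integral of $(1+\|\theta\|)e^{n\{L_n(\theta)-L_n(\hat\theta_n)\}}\pi(\theta)$ outside $B_n$ is exponentially small. The substitution $\theta=\hat\theta_n+t/\sqrt n$ now gives
\begin{equation}\label{ratio}
n(\tilde\theta_n-\hat\theta_n)=\frac{\sqrt n\int t\,e^{a_n(t)}\dd t+o(1)}{\int e^{a_n(t)}\dd t+o(1)},\qquad
a_n(t)=n\{L_n(\theta)-L_n(\hat\theta_n)\}+\log\frac{\pi(\theta)}{\pi(\hat\theta_n)},
\end{equation}
where the integrals are over $\|t\|\le2\rho\sqrt n$.

Let $Q_n(t)=-\frac12\sum_{i,j}\partial_i\partial_jL_n(\hat\theta_n)t_it_j$, and write $a_n=-Q_n+A_n/\sqrt n$. By Taylor's theorem, $|A_n(t)|\le C(\|t\|+\|t\|^3)$ and, for each $t$,
\[
Q_n(t)\to\frac12t^\top Jt,\qquad
A_n(t)\to A(t)=\sum_i\frac{\partial_i\pi}{\pi}t_i+\frac16\sum_{i,j,k}g_{ijk}t_it_jt_k .
\]
By the choice of $\rho$, both $a_n(t)$ and $-Q_n(t)$ are at most $C-\lambda\|t\|^2$. Since $Q_n$ is even,
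\[
\sqrt n\int t\,e^{a_n(t)}\dd t=\int t\,\sqrt n\left(e^{a_n(t)}-e^{-Q_n(t)}\right)\dd t .
\]
The last integrand tends to $tA(t)e^{-t^\top Jt/2}$, and its norm is at most $\|t\||A_n(t)|e^{C-\lambda\|t\|^2}$ by the mean value theorem. By dominated convergence in both integrals, \eqref{ratio} tends to $\E[ZA(Z)]$, where $Z\sim N(0,J^{-1})$. The second and fourth moments of $Z$ give \eqref{limit}. Since $g_{ijk}$ is symmetric, the limit equals $\sum_kJ^{kl}\{\partial_k\log\pi+\frac12\sum_{i,j}g_{ijk}J^{ij}\}$, which vanishes under \eqref{match}.
\end{proof}

\subsection{Robustness of the two priors}
\label{sec:rob}

We now take $q=c(\theta)f_\theta^\gamma$ as in \eqref{q}. All quantities are evaluated at a fixed point $\theta$.

\begin{thm}\label{robust}
Let $0<\gamma<\gamma_0$ and $r=\gamma_0/(\gamma_0-\gamma)$. Suppose that $K_r<\infty$, and put
\[
M=(\gamma+1)(\gamma+2)(\gamma+3)\,K_r\max_{|I|\le3}|\partial_Ic(\theta)| .
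\]
Then
\begin{equation}\label{bound}
|J_{ij}-(1-\ep)h_{ij}|\le M\ep\nu_\theta^\gamma,\qquad
|g_{ijk}-(1-\ep)\tilde g_{ijk}|\le M\ep\nu_\theta^\gamma .
\end{equation}
Furthermore, as $\eta=M\ep\nu_\theta^\gamma/(1-\ep)\to0$,
\begin{equation}\label{priors}
\begin{split}
\det(J)^{1/2}&=(1-\ep)^{p/2}\left\{\det(H)^{1/2}+O(\eta)\right\},\\
\sum_{i,j}g_{ijk}J^{ij}&=\sum_{i,j}\tilde g_{ijk}h^{ij}+O(\eta),
\end{split}
\end{equation}
where the implied constants depend only on $H$ and $(\tilde g_{ijk})$.
\end{thm}

\begin{proof}
By a \emph{term of order $m$} we mean a function
\[
f_\theta^\gamma\,(\partial_{I_0}c)\,\ell_{I_1}\cdots\ell_{I_s},\qquad |I_0|+\dots+|I_s|=m,
\]
where $I_1,\dots,I_s$ are nonempty, so that $0\le s\le m$. Thus $q$ is a term of order $0$. Since $\partial_kf_\theta^\gamma=\gamma f_\theta^\gamma\ell_k$, the product rule turns a term of order $m$ into $s+2$ terms of order $m+1$, with coefficients $\gamma,1,\dots,1$, whose sum is at most $\gamma+m+1$. Hence, for $|I|\le3$, the derivative $\partial_Iq$ is a combination of terms of order $|I|$ with positive coefficients of sum at most $(\gamma+1)(\gamma+2)(\gamma+3)$. For each of these terms, H\"older's inequality with exponents $\gamma_0/\gamma$ and $r$ gives
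\[
\E_\delta\left[f_\theta^\gamma\,|\ell_{I_1}\cdots\ell_{I_s}|\right]\le\nu_\theta^\gamma K_r .
\]
Therefore $\E_\delta|\partial_Iq|\le M\nu_\theta^\gamma$. Since $\E_g-(1-\ep)\E_{f_\theta}=\ep\E_\delta$, this proves \eqref{bound}.

By \eqref{bound}, the pair $(J,(g_{ijk}))/(1-\ep)$ is entrywise within $\eta$ of $(H,(\tilde g_{ijk}))$. As functions of such a pair, the left-hand sides of \eqref{priors} are smooth near $(H,(\tilde g_{ijk}))$ and homogeneous of degrees $p/2$ and $0$, respectively. This proves \eqref{priors}.
\end{proof}

Theorem \ref{robust} contains Theorem 4 of NH. Indeed, if $\gamma+1\le\gamma_0$, then $r=1+\gamma/(\gamma_0-\gamma)\le1+\gamma$, so $K_r\le K_{1+\gamma}$. Since also $\nu_\theta\le\nu$, \eqref{bound} gives \eqref{NH}. The factor $(1-\ep)^{p/2}$ does not depend on $\theta$, so \eqref{priors} gives \eqref{clean}, together with a rate.

The replacement of $\nu$ by $\nu_\theta$ is useful. In a model with an unrestricted location parameter, $\nu$ is invariant under translations of $\delta$, so it does not decrease as the outliers move away. Theorem \ref{robust} needs the tail condition only at the point under consideration.

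The proof also explains the contrast with the density power divergence noted by NH. There $q=\alpha^{-1}f_\theta^\alpha-b(\theta)$, with $b(\theta)=(1+\alpha)^{-1}\int_\Omega f_\theta^{1+\alpha}\dd y$. Our argument applies to the first summand. The second has no factor $f_\theta(x)^\alpha$, and leaves $\ep\,\partial_i\partial_jb$ in $J_{ij}-(1-\ep)h_{ij}$ however remote the outliers are.

\section{The constant in the error term}
\label{sec:const}

This section is not needed for the proofs above. We first show that some dependence of the constant on $\delta$, which is present both in NH and in Theorem \ref{robust}, is unavoidable in general.

\begin{eg}\label{counter}
Let $f_\theta(x)=\phi(x)\{1+\frac12\sin(\theta x)\}$ for $\theta\in\mathbb{R}$, where $\phi$ is the standard normal density. Take $\theta=1$ and $\ep>0$. Let $z\to\infty$ through points with $\sin z=1$, and let $\delta$ be uniform on $[z,z+1/z]$. On this interval every density of the model lies between two fixed positive multiples of $\phi(z)$, and hence so does $\nu$. On the same interval,
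\[
\ell_1=\frac{x\cos x}{2+\sin x}=O(1),\qquad
\ell_{11}=-\frac{x^2\sin x}{2+\sin x}-\ell_1^2=-\frac{z^2}{3}+O(1),
\]
so that $\partial_1^2q=f_1^\gamma\{-\gamma c(1)z^2/3+O(1)\}$. Thus $\nu\to0$, while $|J_{11}-(1-\ep)h_{11}|/(\ep\nu^\gamma)\to\infty$.
\end{eg}

For exponential families the dependence can be removed. We use the standard device of bounding powers of the sufficient statistic by exponential tilts (see e.g.\ \citealp{brown}).

\begin{thm}\label{expfam}
Let $f_\theta(x)=w(x)\exp\{\xi(\theta)^\top T(x)-\psi(\theta)\}$, where $T$ takes values in $\mathbb{R}^d$ and $\xi$, $\psi$ are three times differentiable. Fix $\theta$ and a set $V\subset\Theta$ such that $\xi(V)$ is a neighbourhood of $\xi(\theta)$ in $\mathbb{R}^d$. For $0<\gamma\le\gamma_0$, the conclusions of Theorem \ref{robust} hold for every $\delta$, with $M\nu_\theta^\gamma$ replaced by $C\sup_{\theta'\in V}\nu_{\theta'}^\gamma$. The constant $C$ depends on neither $\delta$ nor $\ep$.
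\end{thm}

\begin{proof}
Choose $\rho>0$ and $\theta_j^\pm\in V$ with $\xi(\theta_j^\pm)=\xi(\theta)\pm\rho e_j$, where $e_1,\dots,e_d$ are the coordinate vectors. Each $\ell_I$ is affine in $T$ on the support of the model, so $\partial_Iq$ is $f_\theta^\gamma$ times a polynomial in $T$. Hence, for $|I|\le3$ and constants $C_1,C_2$ free of $x$,
\[
|\partial_Iq|\le C_1f_\theta^\gamma\sum_{j,\pm}e^{\pm\gamma\rho T_j}\le C_2\sum_{j,\pm}f_{\theta_j^\pm}^\gamma .
\]
Jensen's inequality gives $\E_\delta[f_{\theta'}^\gamma]\le\nu_{\theta'}^\gamma$, and so $\E_\delta|\partial_Iq|\le2dC_2\sup_{\theta'\in V}\nu_{\theta'}^\gamma$. The rest of the proof of Theorem \ref{robust} is unchanged.
\end{proof}

\begin{eg}
For the model $N(\mu,\sigma^2)$ studied by NH, the map $\xi=(\mu/\sigma^2,-1/(2\sigma^2))$ is open, so $V$ may be any neighbourhood of $(\mu,\sigma)$. Here $K_{1+\gamma}$ is finite only if $\delta$ has an absolute moment of order $6(1+\gamma)$. Theorem \ref{expfam} needs no moments and covers, for example, Cauchy contamination.
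\end{eg}

\section{Concluding remarks}

The robustness of the reference and moment matching priors for the $\gamma$-posterior rests on two facts. Every derivative of the loss contains the factor $f_\theta^\gamma$, and both priors are unchanged when $g$ is multiplied by a positive constant. The form of $c(\theta)$ plays no role, and the same induction bounds derivatives of any order under the corresponding smoothness and moment conditions.

NH leave open the propriety of the $\gamma$-posterior under their improper priors. For the loss \eqref{q} we have $q\ge0$, so $e^{nL_n}\pi\ge\pi$, and an improper prior always gives an improper $\gamma$-posterior. The same phenomenon is known for bounded losses \citep{hv,marusic}. Such priors must therefore be truncated or tapered before \ref{b3} can hold. If this leaves the prior unchanged near $\theta_g$, up to a constant factor, then the matching property in Theorem \ref{moment} is retained.

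\end{document}
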